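\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tsig}{\tilde{\sigma}_{\min}(A)}
\newcommand{\sg}{\sigma_{\mathrm{g}}}
\newcommand{\sr}{\sigma_{\mathrm{r}}}

\begin{document}
\title{Sharp iteration complexity of the surrogate hyperplane sparse Kaczmarz
method for the regularized basis pursuit problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known convergence rate of the residual-based surrogate hyperplane sparse
Kaczmarz method deteriorates with the ratio of the shrinkage parameter $\lambda$
to the smallest nonzero magnitude $\mu$ in the solution, and with the worst column
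submatrix of the coefficient matrix. For the same method and under the same
assumptions, it is proved that a solution with $s$ nonzero entries is computed to
relative accuracy $\varepsilon$ in
$O\big(K[\ln(1/\varepsilon)+(\lambda/\mu)\ln(s+1)]\big)$ iterations, so that
$\lambda/\mu$ causes only an additive delay. A matching lower bound is given,
including the factor $\ln(s+1)$. The condition number $K$ never exceeds the one
used before, and it is also bounded in terms of the descent cone at the solution.
For $m\times n$ Gaussian matrices with $m$ a constant factor above the exact
recovery threshold, this gives $K=O(1+n/m)$, whereas the earlier condition number
is exponential in $m$ when $n\ge 2m$.
\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$, let $b\neq0$ belong to the range $\mathcal R(A)$, and
let $\lambda>0$. This paper is concerned with the regularized basis pursuit problem
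\begin{equation}\label{eq:P}
\min_{x\in\R^n} f(x):=\lambda\|x\|_1+\frac12\|x\|_2^2\quad\text{s.t.}\quad Ax=b,
\end{equation}
a standard model for sparse recovery. Its unique solution is denoted by $\hat x$,
the number of nonzero entries of $\hat x$ by $s$, and their smallest magnitude by
$\mu$.

The sparse Kaczmarz method for \eqref{eq:P} goes back to \cite{LWSM,LSW}. Building
on Lai and Yin \cite{LY}, Sch\"opfer and Lorenz \cite{SL} bounded the Bregman
distance from an iterate $x$ to $\hat x$ by $\nu\|Ax-b\|_2^2$, where
\begin{equation}\label{eq:nu}
\nu=\frac{\mu+2\lambda}{\mu\,\tilde\sigma_{\min}^2(A)},\qquad
\tsig=\min\{\sigma_{\min}(A_J)\mid A_J\ne0\}.
\end{equation}
Here $A_J$ ranges over the column submatrices of $A$, and $\sigma_{\min}$ is the
smallest nonzero singular value. Error bounds of this form underlie the linear
rates for momentum \cite{LW}, for restarted acceleration \cite{ZY,TNL} and for a
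recent general row-action framework \cite{LDY}; see also \cite{ZZWZ}. Wang, Yin
and Zhao \cite{WYZ} combined the equations into one surrogate hyperplane, with the
residual as the weight vector. Their main result \cite[Theorem 3.1]{WYZ} is that
the Bregman distance $D_k$ of the $k$th iterate satisfies
\begin{equation}\label{eq:old}
D_{k+1}\le\Big(1-\frac1{\tilde K}\cdot\frac{\mu}{2\mu+4\lambda}\Big)D_k,
\qquad \tilde K=\frac{\sigma_{\max}^2(A)}{\tilde\sigma_{\min}^2(A)}.
\end{equation}

This estimate has two weaknesses. The factor $\lambda/\mu$ is paid for every digit
of accuracy. Moreover, $\tilde K$ is exponentially large in $m$ for a Gaussian
matrix with $n\ge2m$ \cite{RS}, and taking its square root by acceleration does
not change this. The closest result without these weaknesses is that of Osher,
Ruan, Xiong, Yao and Yin \cite[Theorem 4.2]{ORXYY}. For the linearized Bregman
iteration with a small constant step, they obtained an additive bound, with a
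factor $\ln s$, on the time to find the signs of a sparse vector. They assume
linearly independent support columns, a large $\lambda$ and the irrepresentable
condition, which keep the iterates inside the true support. In another line of
work, the descent cone at the solution was used to determine recovery thresholds
\cite{CRPW,ALMT} and the rates of projected gradient \cite{ORS} and restarted
primal methods \cite{RBA}.

In this paper, both weaknesses are addressed without changing the method of
\cite{WYZ} or adding an assumption. It is proved that
\begin{equation}\label{eq:intro}
\|x_k-\hat x\|_2^2\le\|\hat x\|_2^2\,
\exp\Big(4(4+\ln s)\frac\lambda\mu-\frac kK\Big),
\end{equation}
where $K\le\tilde K$, and $K$ is also bounded through the smallest singular value
of $A$ on the descent cone. The resulting iteration count is attained up to an
absolute constant, simultaneously in $K$, $s$, $\lambda/\mu\ge1$ and the accuracy.
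For Gaussian matrices above the recovery threshold, $\tilde K$ is replaced by
$O(1+n/m)$. Bounds of the form \eqref{eq:intro} are also obtained for the partial
residual-based method of \cite{WYZ} and the randomized sparse Kaczmarz method.

The remaining sections are arranged in the following way. Section \ref{sec:2}
develops error bounds that are valid for every choice of surrogate hyperplanes.
Section \ref{sec:3} contains the main theorem. The lower bound and the result for
Gaussian matrices are proved in Section \ref{sec:4}, and Section \ref{sec:5}
concludes the paper.

\section{Error bounds for the surrogate hyperplane sparse Kaczmarz method}
\label{sec:2}
In this section, the Bregman distance is first compared with the Euclidean error,
and the Euclidean error with the residual. The two comparisons are then combined
along the iteration.

From now on $\|\cdot\|$ is the Euclidean norm,
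$\kappa=\sigma_{\max}(A)/\sigma_{\min}(A)$, and
$S_\lambda(z)=\sign(z)\max(|z|-\lambda,0)$ componentwise. A pair $(x,x^*)$ is
called \emph{admissible} if $x^*\in\mathcal R(A^T)$ and $x=S_\lambda(x^*)$. The
last equation means that $x^*\in\partial f(x)$, that is, $x^*=x+\lambda\xi$ with
$\xi\in\partial\|x\|_1$. The Bregman distance of such a pair is
\begin{equation}\label{eq:D}
D_f^{x^*}(x,\hat x)=f(\hat x)-f(x)-\langle x^*,\hat x-x\rangle
=\frac12\|x-\hat x\|^2+\lambda\big(\|\hat x\|_1-\langle\xi,\hat x\rangle\big),
\end{equation}
and the last term is nonnegative. A \emph{dual solution} is a vector $\hat y$ with
$A^T\hat y\in\partial f(\hat x)$. One exists by the optimality conditions for
\eqref{eq:P}.

Let $I$ be the support of $\hat x$, and put $g=\hat x+\lambda\sign(\hat x)$ and
$u=g/\|g\|$. The directional derivative of $f$ at $\hat x$ is
\[
p(h)=\max_{z\in\partial f(\hat x)}\langle z,h\rangle
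=\langle g,h\rangle+\lambda\|h_{I^c}\|_1,
\]
and $\mathcal T=\{h\mid p(h)\le0\}$ is the closed descent cone. Let
$\mathcal N=\{h\mid Ah=0,\ h_{I^c}=0\}$, and let $Q$ be the orthogonal projector
onto $\mathcal N^\perp$. It is the identity if the columns of $A_I$ are linearly
independent. For $h\in\mathcal N$ one has
$\langle g,h\rangle=\langle A^T\hat y,h\rangle=0$. Hence $Qg=g$, $AQ=A$, and
$p(Qh)=p(h)$ for all $h\in\R^n$. Define
\begin{equation}\label{eq:phi}
\phi=\min\{\|Ah\|\mid h\in\mathcal T\cap\mathcal N^\perp,\ \|h\|=1\}.
\end{equation}
The vector $-u$ is feasible in \eqref{eq:phi}. Also $Au\ne0$, because $u$ is
supported on $I$ and orthogonal to $\mathcal N$. Thus
\begin{equation}\label{eq:cone}
\phi\le\|Au\|,\qquad \phi\|Qh\|\le\|Ah\|\quad\text{for all }h\in\mathcal T.
\end{equation}

The value $\phi=0$ is allowed below, but it is exceptional. If some dual solution
satisfies $|(A^T\hat y)_j|<\lambda$ for all $j\notin I$, then every
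$h\in\mathcal T$ with $Ah=0$ satisfies
$0\ge p(h)=\sum_{j\notin I}(\lambda|h_j|-(A^T\hat y)_jh_j)$. This forces
$h\in\mathcal N$, so $\phi>0$. The remaining right-hand sides lie in the image of
finitely many hyperplanes of $\mathcal R(A)$ under the Lipschitz map
$y\mapsto AS_\lambda(A^Ty)$, which is a null set of $\mathcal R(A)$.

The first lemma shows that the factor $\lambda/\mu$ is needed only for errors of
intermediate size. For $t\ge0$, let
\begin{equation}\label{eq:F}
\Lambda(t)=\min\Big\{\frac{t^2}{\mu^3},\ \frac t\mu,\ \sqrt{st}\Big\},\qquad
F(t)=t+4\lambda\Lambda(t)\le\Big(1+\frac{4\lambda}\mu\Big)t.
\end{equation}

\begin{lemma}\label{lem:F}
Let $(x,x^*)$ be admissible and $e=x-\hat x$. Then
\begin{align}
2D_f^{x^*}(x,\hat x)&\le F(\|Qe\|^2),\label{eq:DF}\\
p(e)&\le\langle x^*,e\rangle-\|e\|^2.\label{eq:pe}
\end{align}
\end{lemma}

\begin{proof}
Write $x^*=x+\lambda\xi$. Define $v_j=\lambda(\xi_j-\sign\hat x_j)$ for $j\in I$
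and $v_j=0$ otherwise. Then $|v_j|\le2\lambda$, $v_j\hat x_j\le0$ and
$v_jx_j\ge0$. The last term of \eqref{eq:D} equals $W=-\langle v,\hat x\rangle$,
and therefore
\[
\mu\|v\|_1\le W\le\langle v,e\rangle .
\]
Since $\langle x^*-e,e\rangle=\langle\hat x+\lambda\xi,e\rangle
=p(e)+\langle v,e\rangle$, inequality \eqref{eq:pe} follows.

Put $t=\|Qe\|^2$ and $c=e-Qe\in\mathcal N$. The vector $c$ is supported on $I$,
where $x^*$ coincides with $e+g+v$, and it is orthogonal to $x^*$ and $g$. Hence
$\langle v,c\rangle=-\langle e,c\rangle=-\|c\|^2$, and
$W+\|c\|^2\le\langle v,Qe\rangle\le\|v\|\sqrt t$. Consequently,
\begin{equation}\label{eq:v}
2D_f^{x^*}(x,\hat x)=t+\|c\|^2+2W\le t+2\|v\|\sqrt t,\qquad
\mu\|v\|_1\le\|v\|\sqrt t.
\end{equation}
If $v=0$, then \eqref{eq:DF} is clear. Otherwise the second inequality in
\eqref{eq:v} gives $t\ge\mu^2$, because $\|v\|\le\|v\|_1$. It also gives
$\|v\|\le2\lambda\sqrt t/\mu$, because $\|v\|^2\le2\lambda\|v\|_1$. Together with
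$\|v\|\le2\lambda\sqrt s$, this yields
\[
\|v\|\sqrt t\le2\lambda\min\{t/\mu,\sqrt{st}\}=2\lambda\Lambda(t),
\]
which proves \eqref{eq:DF}.
\end{proof}

The error $e$ need not lie in $\mathcal T$, but it can be moved into $\mathcal T$
along $u$. Set $\alpha(e)=\max\{p(e),0\}/\|g\|$. Then
$p(e-\alpha(e)u)=p(e)-\alpha(e)\|g\|\le0$, so \eqref{eq:cone} implies, for every
$e\in\R^n$,
\begin{equation}\label{eq:shift}
\phi\|Qe\|\le\|A(e-\alpha(e)u)\|+\phi\,\alpha(e)\le\|Ae\|+2\alpha(e)\|Au\|.
\end{equation}
This inequality is used in the second half of the next proof. The first half is a
variant of the observation of Ben-Tal and Teboulle \cite{BT} that weighted least
squares solutions are convex combinations of basic solutions.

\begin{lemma}\label{lem:res}
Every admissible pair satisfies $\|Ax-b\|\ge\sg\|Q(x-\hat x)\|$, where
\[
\sg=\max\Big\{\tsig,\ \frac{\phi}{3\kappa}\sqrt{\frac sn}\Big\}.
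\]
\end{lemma}

\begin{proof}
Let $e=x-\hat x$ and $d=x^*-A^T\hat y$ for a dual solution $\hat y$. As
$S_\lambda$ is nondecreasing in each component, $e_j\ne0$ implies $d_je_j>0$.
Consider the polyhedron
\[
\mathcal P=\{h\mid Ah=Ae,\ \ h_je_j\ge0\text{ for all }j,\ \
h_j=0\text{ if }e_j=0\},
\]
which contains $e$. Since $d\in\mathcal R(A^T)$, every $h\in\mathcal P$ satisfies
$\sum_j|d_j||h_j|=\langle d,h\rangle=\langle d,e\rangle$. Thus $\mathcal P$ is
bounded, and $e$ is a convex combination of its vertices. The columns of $A$ on
the support of a vertex $h$ are linearly independent, since otherwise $h$ could be
moved in both directions along a null vector. Hence
$\tsig\|h\|\le\|Ah\|=\|Ae\|$ for every vertex, and so
$\tsig\|Qe\|\le\tsig\|e\|\le\|Ae\|$.

Next, let $P$ be the orthogonal projector onto $\mathcal R(A^T)$. From $Px^*=x^*$,
$x^*=e+\hat x+\lambda\xi$ and \eqref{eq:pe}, it follows that
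\[
p(e)\le\langle x^*,Pe\rangle-\|e\|^2\le\langle\hat x+\lambda\xi,Pe\rangle
\le\|\hat x+\lambda\xi\|\,\frac{\|Ae\|}{\sigma_{\min}(A)}.
\]
Because $\|g\|^2\ge\lambda^2s$, one has
$\|\hat x+\lambda\xi\|^2\le\|g\|^2+\lambda^2(n-s)\le\|g\|^2n/s$. Therefore
$\alpha(e)\le\sqrt{n/s}\,\|Ae\|/\sigma_{\min}(A)$, and \eqref{eq:shift} gives
\[
\phi\|Qe\|\le\big(1+2\kappa\sqrt{n/s}\big)\|Ae\|\le3\kappa\sqrt{n/s}\,\|Ae\|.
\qedhere
\]
\end{proof}

By Lemmas \ref{lem:F} and \ref{lem:res}, every admissible pair satisfies
\begin{equation}\label{eq:EB}
D_f^{x^*}(x,\hat x)\le\frac{\mu+4\lambda}{2\mu\,\sg^2}\,\|Ax-b\|^2 .
\end{equation}
This constant is smaller than $\nu$ in \eqref{eq:nu}. It can be used in any
analysis that takes the error bound as its input, such as \cite{LW,TNL}.

The general scheme of \cite{WYZ} is recalled in Algorithm \ref{alg:1}. All its
pairs $(x_k,x_k^*)$ are admissible. If $r_k=0$, then $x_k=\hat x$, and the
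sequence is regarded as constant from there on.

\begin{algorithm}[!htbp]
\caption{Sparse Kaczmarz iteration with surrogate hyperplanes \cite{WYZ}}
\label{alg:1}
\begin{algorithmic}[1]
\State Set $x_0=x_0^*=0$.
\For{$k=0,1,2,\ldots$}
\State Set $r_k=b-Ax_k$, and stop if $r_k=0$.
\State Choose $\eta_k\in\R^m$ with $A^T\eta_k\neq0$.
\State Set $x_{k+1}^*=x_k^*+\dfrac{\eta_k^Tr_k}{\|A^T\eta_k\|^2}A^T\eta_k$ and
$x_{k+1}=S_\lambda(x_{k+1}^*)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Write $e_k=x_k-\hat x$, $D_k=D_f^{x_k^*}(x_k,\hat x)$ and
\[
\omega_k=\frac{(\eta_k^Tr_k)^2}{\|A^T\eta_k\|^2\|r_k\|^2},\qquad
\Gamma=4(4+\ln s)\frac\lambda\mu .
\]
The step $\Delta_k=x_{k+1}^*-x_k^*$ is the orthogonal projection of $-e_k$ onto
the line spanned by $A^T\eta_k\in\mathcal N^\perp$. Hence
\begin{equation}\label{eq:step}
\omega_k\|r_k\|^2=\|\Delta_k\|^2=-\langle e_k,\Delta_k\rangle\le\|Qe_k\|^2 .
\end{equation}
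Moreover $D_k=f^*(x_k^*)-\langle x_k^*,\hat x\rangle+f(\hat x)$, where the
conjugate $f^*$ has the $1$-Lipschitz gradient $S_\lambda$. This gives the descent
inequality of \cite[Lemma 2.3]{WYZ},
\begin{equation}\label{eq:descent}
D_{k+1}\le D_k+\langle e_k,\Delta_k\rangle+\frac12\|\Delta_k\|^2
=D_k-\frac12\omega_k\|r_k\|^2 .
\end{equation}
In the next lemma, \eqref{eq:descent} is summed with the nonlinear function $F$
kept in place. The idea of integrating such an inequality is taken from
\cite{ORXYY}.

\begin{lemma}\label{lem:rec}
Suppose that the iterates of Algorithm \ref{alg:1} satisfy
$\|r_k\|\ge\sigma\|Qe_k\|$ for all $k$ and some $\sigma>0$. Then, as long as the
algorithm runs,
\begin{align}
D_{k+1}&\le\Big(1-\frac{\sigma^2\omega_k\,\mu}{\mu+4\lambda}\Big)D_k,
\label{eq:one}\\
\|e_k\|^2\le2D_k&\le\|\hat x\|^2\exp\Big(\Gamma-\sigma^2\sum_{j<k}\omega_j\Big).
\label{eq:many}
\end{align}
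\end{lemma}

\begin{proof}
The function $F$ is a continuous, piecewise smooth, increasing bijection of
$[0,\infty)$. Let $t_k=F^{-1}(2D_k)$. Lemma \ref{lem:F} gives
$t_k\le\|Qe_k\|^2$, and in particular $t_0\le\|\hat x\|^2$. By
\eqref{eq:descent},
\[
F(t_k)-F(t_{k+1})\ge\sigma^2\omega_kt_k .
\]
With \eqref{eq:F}, this proves \eqref{eq:one}. For \eqref{eq:many} it may be
assumed that $t_k>0$. Since $t_0\ge t_1\ge\dots\ge t_k$,
\[
\sigma^2\sum_{j<k}\omega_j\le\sum_{j<k}\frac{F(t_j)-F(t_{j+1})}{t_j}
\le\int_{t_k}^{t_0}\frac{F'(t)}t\,dt
\le\ln\frac{t_0}{t_k}+4\lambda\int_0^\infty\frac{\Lambda'(t)}t\,dt .
\]
The three terms in the definition of $\Lambda$ are minimal on $[0,\mu^2]$,
$[\mu^2,s\mu^2]$ and $[s\mu^2,\infty)$, respectively. Thus
\[
\int_0^\infty\frac{\Lambda'(t)}t\,dt=\frac2\mu+\frac{\ln s}\mu+\frac1\mu ,
\]
and
\[
t_k\le\|\hat x\|^2\exp\Big(4(3+\ln s)\frac\lambda\mu-\sigma^2\sum_{j<k}\omega_j\Big).
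\]
Finally, $\|e_k\|^2\le2D_k=F(t_k)\le\exp(4\lambda/\mu)\,t_k$ by \eqref{eq:D} and
\eqref{eq:F}.
\end{proof}

\section{Convergence of the residual-based surrogate hyperplane sparse Kaczmarz
method}\label{sec:3}
In this section, Lemma \ref{lem:res} is strengthened for the choice $\eta_k=r_k$,
and the main theorem is derived. Two other weight vectors are treated afterwards.

The choice $\eta_k=r_k$ is permitted, because $0\ne r_k\in\mathcal R(A)$ implies
$A^Tr_k\ne0$. The method is written in Algorithm \ref{alg:2} in terms of a vector
$y_k$ with $x_k^*=A^Ty_k$. It coincides with the linearized Bregman method with
the dynamic step size of \cite{LSW}.

\begin{algorithm}[!htbp]
\caption{The residual-based method of \cite{WYZ} in dual form}\label{alg:2}
\begin{algorithmic}[1]
\State Set $y_0=0$ and $x_0=x_0^*=0$.
\For{$k=0,1,2,\ldots$}
\State Set $r_k=b-Ax_k$, and stop if $r_k=0$.
\State Set $\omega_k=\|r_k\|^2/\|A^Tr_k\|^2$ and $y_{k+1}=y_k+\omega_kr_k$.
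\State Set $x_{k+1}^*=A^Ty_{k+1}$ and $x_{k+1}=S_\lambda(x_{k+1}^*)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The step $\omega_k$ may be much larger than $2/\sigma_{\max}^2(A)$. Nevertheless
$y_k$ stays in a ball determined by $\phi$, and this keeps the error close to the
descent cone.

\begin{lemma}\label{lem:traj}
If $\phi>0$, then the iterates of Algorithm \ref{alg:2} satisfy, for all $k$,
\[
\|y_k\|\le\frac{2\|g\|}{\phi},\qquad
\|r_k\|\ge\frac{\phi^2}{5\|Au\|}\,\|Qe_k\|.
\]
\end{lemma}

\begin{proof}
Put $R=\|g\|/\phi$. First, there is a dual solution with $\|\hat y\|\le R$.
Otherwise the compact convex sets $\partial f(\hat x)$ and
$\{A^Ty\mid\|y\|\le R\}$ are disjoint, and strict separation gives a vector $h$
with $p(h)<-R\|Ah\|$. Then $h\in\mathcal T$, and \eqref{eq:cone} leads to the
contradiction
\[
p(h)\ge\langle g,h\rangle=\langle g,Qh\rangle\ge-\|g\|\,\|Qh\|\ge-R\|Ah\|.
\]

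Since $r_k=-Ae_k$ and $f$ is $1$-strongly convex,
\[
\langle y_k-\hat y,r_k\rangle=-\langle x_k^*-A^T\hat y,e_k\rangle\le-\|e_k\|^2 .
\]
By \eqref{eq:step}, $\omega_k\|r_k\|^2\le\|e_k\|^2$. Therefore
\[
\|y_{k+1}-\hat y\|^2\le\|y_k-\hat y\|^2-2\omega_k\|e_k\|^2+\omega_k^2\|r_k\|^2
\le\|y_k-\hat y\|^2 .
\]
As $y_0=0$, it follows that $\|y_k\|\le2\|\hat y\|\le2R$.

Now \eqref{eq:pe} gives $p(e_k)\le\langle y_k,Ae_k\rangle\le2R\|r_k\|$, so that
$\alpha(e_k)\le2\|r_k\|/\phi$. By \eqref{eq:shift} and $\phi\le\|Au\|$,
\[
\phi\|Qe_k\|\le\Big(1+\frac{4\|Au\|}\phi\Big)\|r_k\|
\le\frac{5\|Au\|}\phi\|r_k\|.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $A\in\R^{m\times n}$, $0\ne b\in\mathcal R(A)$ and $\lambda>0$ be arbitrary.
With $\phi$ from \eqref{eq:phi}, define
\[
\sr=\max\Big\{\tsig,\ \frac{\phi}{3\kappa}\sqrt{\frac sn},\
\frac{\phi^2}{5\|Au\|}\Big\},\qquad
K=\frac{\sigma_{\max}^2(A)}{\sr^2}\le\tilde K .
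\]
Then the iterates of Algorithm \ref{alg:2} satisfy, for all $k\ge0$,
\begin{equation}\label{eq:main1}
D_{k+1}\le\Big(1-\frac1K\cdot\frac\mu{\mu+4\lambda}\Big)D_k
\end{equation}
and
\begin{equation}\label{eq:main2}
\|x_k-\hat x\|^2\le2D_k\le\|\hat x\|^2
\exp\Big(4(4+\ln s)\frac\lambda\mu-\frac kK\Big).
\end{equation}
In particular, for $0<\varepsilon<1$ it holds that
$\|x_k-\hat x\|\le\varepsilon\|\hat x\|$ whenever
\begin{equation}\label{eq:count}
k\ge K\Big(2\ln\frac1\varepsilon+4(4+\ln s)\frac\lambda\mu\Big).
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{lem:res}, together with Lemma \ref{lem:traj} if $\phi>0$, shows that
$\|r_k\|\ge\sr\|Qe_k\|$ for all $k$. Since $\omega_k\ge1/\sigma_{\max}^2(A)$, one
has $\sr^2\omega_k\ge1/K$. Lemma \ref{lem:rec} with $\sigma=\sr$ now gives
\eqref{eq:main1} and \eqref{eq:main2}, and both are trivial after termination. The
last assertion follows from \eqref{eq:main2}.
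\end{proof}

The contraction factor in \eqref{eq:main1} is smaller than that in \eqref{eq:old}
for every instance. The larger gains lie in \eqref{eq:main2} and in the definition
of $K$. The iteration count derived from \eqref{eq:old} contains the product of
$\lambda/\mu$ and $\ln(1/\varepsilon)$, while in \eqref{eq:count} they are added.
In particular,
\[
\limsup_{k\to\infty}D_k^{1/k}\le\exp(-1/\tilde K),
\]
and the right-hand side depends on neither $\lambda$ nor $b$. Furthermore, the
last two terms of $\sr$ involve no minimum over submatrices.

The same argument improves \cite[Theorem 3.2]{WYZ} and the asymptotic rate in
\cite{SL}. Assume that the rows $a_i^T$ of $A$ are nonzero. For $\theta\in[0,1]$,
the partial residual-based method of \cite{WYZ} uses
\[
\rho_k=\frac{\theta}{\|r_k\|^2}\max_i\frac{(r_k)_i^2}{\|a_i\|^2}
+\frac{1-\theta}{\|A\|_F^2},\qquad
\tau_k=\{i\mid(r_k)_i^2\ge\rho_k\|r_k\|^2\|a_i\|^2\}.
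\]
Its weight vector $\eta_k$ equals $r_k$ on $\tau_k$ and vanishes elsewhere. Let
$A^{(k)}$ consist of the rows of $A$ indexed by $\tau_k$. The randomized sparse
Kaczmarz method takes for $\eta_k$ the $i$th coordinate vector, with probability
$\|a_i\|^2/\|A\|_F^2$ and independently in each step.

\begin{corollary}\label{cor}
Estimates \eqref{eq:one} and \eqref{eq:many} hold with $\sigma=\sg$ for every
choice of weight vectors. For the partial residual-based method,
\[
\omega_k\ge\frac{\rho_k\|A^{(k)}\|_F^2}{\sigma_{\max}^2(A^{(k)})}
\ge\frac1{\|A\|_F^2}.
\]
For the randomized sparse Kaczmarz method,
\[
\mathbb E\|x_k-\hat x\|^2\le\|\hat x\|^2
\exp\Big(\Gamma-\frac{k\,\sg^2}{2\|A\|_F^2}\Big).
\]
\end{corollary}

\begin{proof}
The first claim follows from Lemmas \ref{lem:res} and \ref{lem:rec}.

Since $\max_i(r_k)_i^2/\|a_i\|^2\ge\|r_k\|^2/\|A\|_F^2$, the set $\tau_k$ is
nonempty and $\rho_k\ge1/\|A\|_F^2$. The second claim then follows from
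\[
\eta_k^Tr_k=\|\eta_k\|^2\ge\rho_k\|r_k\|^2\|A^{(k)}\|_F^2,\qquad
\|A^T\eta_k\|\le\sigma_{\max}(A^{(k)})\|\eta_k\|.
\]

For the third claim, put $X_k=\sg^2\omega_k$, and put $X_k=1$ after termination.
By \eqref{eq:step} and Lemma \ref{lem:res}, $0\le X_k\le1$, so that
$\exp(-X_k)\le1-X_k/2$. Before termination, the conditional expectation of $X_k$
given the earlier steps equals $\sg^2/\|A\|_F^2\le1$. Hence
\[
\mathbb E\exp\Big(-\sum_{j<k}X_j\Big)\le\Big(1-\frac{\sg^2}{2\|A\|_F^2}\Big)^k,
\]
and it remains to take expectations in \eqref{eq:many}.
\end{proof}

\section{Worst-case matrices and Gaussian matrices}\label{sec:4}
In this section, Theorem \ref{thm:main} is examined analytically on two families
of matrices. The first shows that \eqref{eq:count} is sharp. The second shows that
$K$ can be exponentially smaller than $\tilde K$.

The lower bound uses a matrix through which information travels one level at a
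time, as in Nesterov's tridiagonal example \cite{Nes}. The path is replaced here
by a binary tree, which keeps the matrix well conditioned.

\begin{theorem}\label{thm:lower}
Let $\ell\ge1$ and $M\ge72$ be integers, let $s=2^\ell-1$, and let
$\lambda\ge\mu>0$. There is an instance of \eqref{eq:P} with $m=s$ and
$M\le\tilde K\le144M$, whose solution has $s$ nonzero entries, all equal to $\mu$,
with the following property. If $0<\varepsilon<s^{-1/2}$ and an iterate of
Algorithm \ref{alg:2} satisfies $\|x_k-\hat x\|\le\varepsilon\|\hat x\|$, then
\[
k\ge M\max\Big\{\frac1{72}\ln\frac1\varepsilon,\
\frac{\log_2(s+1)}{18}\cdot\frac\lambda\mu\Big\}.
\]
\end{theorem}

\begin{proof}
\emph{The instance.} Take the complete binary tree with $s$ vertices, where the
leaves have height $1$ and the root has height $\ell$. Let $G$ be its Laplacian
matrix with $2$ added to the diagonal entry of each leaf. Then $G_{jj}=2$ at the
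root, $G_{jj}=3$ elsewhere, and $G_{ij}=-1$ for adjacent vertices. With $\one$ the
vector of ones, $G\one$ is nonnegative and vanishes outside the leaves.

By Gershgorin's theorem, the eigenvalues of $G$ are at most $6$. Let $V$ be
diagonal with $V_{jj}=2^{\operatorname{height}(j)/2}$. The absolute off-diagonal
row sums of $V^{-1}GV$ are at most $\sqrt2$ at the root and at most $2\sqrt2$
elsewhere. So the eigenvalues of $G$ are at least $3-2\sqrt2>1/6$. Put
\[
B=G^{1/2},\qquad A=\big[B,\tfrac12B,\dots,\tfrac12B\big],\qquad b=\mu B\one,
\]
with $4(M-1)$ blocks $\frac12B$. Then $AA^T=MG$. For
$\hat y=(\lambda+\mu)B^{-1}\one$, the inequality $(\lambda+\mu)/2\le\lambda$ gives
$S_\lambda(A^T\hat y)=(\mu\one,0,\dots,0)$. This vector is feasible, so it equals
$\hat x$.

For a nonempty set $J$ of columns, $A_JA_J^T=BCB$, where $C$ is diagonal and each
diagonal entry is either $0$ or at least $1/4$. Let $L$ index the nonzero ones.
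The nonzero eigenvalues of $BCB$ are those of $C_{LL}^{1/2}G_{LL}C_{LL}^{1/2}$,
which are at least $1/24$. Hence $1/24\le\tilde\sigma_{\min}^2(A)\le\|G\|$. Since
$\sigma_{\max}^2(A)=M\|G\|\le6M$, it follows that $M\le\tilde K\le144M$.

\emph{The iteration.} Put $z_k=By_k$, so that
$x_k^*=(z_k,z_k/2,\dots,z_k/2)$, and put $d_k=\mu\one-S_\lambda(z_k)$. It is
claimed that $0\le z_k\le(\lambda+\mu)\one$ componentwise. This holds for $k=0$.
If it holds for $k$, then $e_k=(-d_k,0,\dots,0)$, $0\le d_k\le\mu\one$,
$r_k=Bd_k$, and
\begin{equation}\label{eq:z}
z_{k+1}=z_k+\omega_kGd_k,\qquad
\omega_k=\frac{\|r_k\|^2}{M\,r_k^TGr_k}\le\frac6M .
\end{equation}
The map $z\mapsto z+\omega_kG(\mu\one-S_\lambda(z))$ preserves the componentwise
order, because $\omega_kG_{jj}\le1$ and $G_{ij}\le0$ for $i\ne j$. It sends $0$ to
a nonnegative vector and fixes $(\lambda+\mu)\one$. This proves the claim for
$k+1$.

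\emph{The first bound.} Since $S_\lambda$ is $1$-Lipschitz and $M\ge72$,
\eqref{eq:z} gives
\[
\|d_{k+1}\|\ge(1-36/M)\|d_k\|\ge\exp(-72/M)\|d_k\|.
\]
Thus the algorithm never stops, and $\|e_k\|\ge\exp(-72k/M)\|\hat x\|$.

\emph{The second bound.} By \eqref{eq:z}, each entry of $z_k$ grows by at most
$3\omega_k\mu\le18\mu/M$ in one step. Let $T=\lceil M\lambda/(18\mu)\rceil$. An
entry that is zero at some step is then at most $\lambda$ for the next $T-1$ steps.
It is shown by induction on $i$ that
\begin{equation}\label{eq:wave}
(z_k)_j\le\lambda\quad\text{if }\operatorname{height}(j)\ge i\text{ and }k<iT.
\end{equation}
The case $i=1$ follows from $z_0=0$. Let $i\ge2$ and
$\operatorname{height}(j)\ge i$. Then $j$ is not a leaf, and $j$ and its neighbours
have height at least $i-1$. For $k<(i-1)T$, the induction hypothesis shows that
$d_k$ equals $\mu$ at these vertices, so $(Gd_k)_j=\mu(G\one)_j=0$. Hence
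$(z_k)_j=0$ for $k\le(i-1)T$, and \eqref{eq:wave} follows.

For $i=\ell$, \eqref{eq:wave} shows that the root entry of $x_k$ is zero for
$k<\ell T$. For these $k$ one has
$\|e_k\|\ge\mu=\|\hat x\|/\sqrt s>\varepsilon\|\hat x\|$.
\end{proof}

On these instances $K\le144M$ and $4+\ln s\le4\log_2(s+1)$, so the lower bound
matches \eqref{eq:count} up to an absolute constant. In the range of parameters of
Theorem \ref{thm:lower}, the worst-case number of iterations of Algorithm
\ref{alg:2} is therefore
\[
\Theta\Big(\tilde K\Big[\ln\frac1\varepsilon+\frac\lambda\mu\ln(s+1)\Big]\Big).
\]
For $\ell=1$ there is only one equation, and all weight vectors give the same
iterates. Thus no choice of $\eta_k$ in Algorithm \ref{alg:1} has a worst-case
count of smaller order than $\tilde K[\ln(1/\varepsilon)+\lambda/\mu]$.

Now let $A$ have independent standard normal entries, and let $b=Ax^\natural$ for a
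fixed vector $x^\natural\ne0$. Form $s$, $\mu$, $g$, $u$ and $\mathcal T$ with
$x^\natural$ in place of $\hat x$. The Gaussian width of the descent cone is
\[
w=\mathbb E\max\{\langle\zeta,h\rangle\mid h\in\mathcal T,\ \|h\|=1\},
\]
where $\zeta$ is a standard normal vector in $\R^n$.

\begin{theorem}\label{thm:gauss}
Let $0<\gamma<1$ and $w+1\le(1-\gamma)\sqrt m$. With probability at least
$1-3\exp(-\gamma^2m/8)$, one has $\hat x=x^\natural$, and the constant of Theorem
\ref{thm:main} satisfies
\[
K\le\frac{900}{\gamma^4}\Big(\sqrt{\frac nm}+\frac32\Big)^2 .
\]
Moreover,
$w\le\big(2s+2s(1+\|x^\natural\|_\infty/\lambda)^2\ln(n/s)\big)^{1/2}$.
\end{theorem}

\begin{proof}
For $t>0$, each of the inequalities
\begin{gather*}
\min_{h\in\mathcal T,\ \|h\|=1}\|Ah\|\ge\sqrt{m-1}-w-t,\\
\sigma_{\max}(A)\le\sqrt n+\sqrt m+t,\qquad \|Au\|\le\sqrt m+t
\end{gather*}
fails with probability at most $\exp(-t^2/2)$. The first is Gordon's theorem in
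the form of \cite[Proposition 3.3]{Tr}. The second is
\cite[Theorem II.13]{DS}. The third is Gaussian concentration for the norm of the
standard normal vector $Au$. Take $t=\gamma\sqrt m/2$ and assume that all three
hold.

The minimum above is then at least $\gamma\sqrt m/2$. So $f$ has a positive
directional derivative at $x^\natural$ along every nonzero null vector of $A$. It
follows that $\hat x=x^\natural$ and $\phi\ge\gamma\sqrt m/2$. Hence
\[
\sr\ge\frac{\phi^2}{5\|Au\|}\ge\frac{\gamma^2\sqrt m}{30},\qquad
\sigma_{\max}(A)\le\sqrt n+\frac32\sqrt m,
\]
which gives the bound on $K$.

The width is estimated by the method of \cite{CRPW}. For a unit vector
$h\in\mathcal T$, $z\in\partial f(x^\natural)$ and $\beta\ge0$, one has
$\langle z,h\rangle\le0$ and so
$\langle\zeta,h\rangle\le\|\zeta-\beta z/\lambda\|$. Furthermore,
\[
\mathbb E\min_{z\in\partial f(x^\natural)}\Big\|\zeta-\frac\beta\lambda z\Big\|^2
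=s+\frac{\beta^2\|g\|^2}{\lambda^2}+(n-s)\,\mathbb E\,S_\beta(\zeta_1)^2,
\]
where
\[
\mathbb E\,S_\beta(\zeta_1)^2
=\sqrt{\frac2\pi}\int_0^\infty a^2\exp\Big(-\frac{(a+\beta)^2}2\Big)da
\le\exp(-\beta^2/2).
\]
The bound on $w$ follows from Jensen's inequality, the choice $\beta^2=2\ln(n/s)$
and $\|g\|^2\le s(\lambda+\|x^\natural\|_\infty)^2$.
\end{proof}

For fixed $\gamma$, Algorithm \ref{alg:2} thus needs only
\[
O\Big(\Big(1+\frac nm\Big)\Big[\ln\frac1\varepsilon
+\frac\lambda\mu\ln(s+1)\Big]\Big)
\]
iterations. The condition on $m$ is essentially necessary for $\hat x=x^\natural$,
since exact recovery has its phase transition at $m=w^2+O(\sqrt n)$ \cite{ALMT}.

For comparison, let $n\ge2m$. By \cite[Theorem 1.4]{RS}, there is a constant $c>1$
such that, except with probability exponentially small in $m$, some $m\times m$
submatrix of $A$ has smallest singular value at most $c^{-(m-1)}$. These
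submatrices are almost surely nonsingular, so $\tilde K$ is exponentially large.
As an example, the underdetermined Gaussian tests in \cite{WYZ} use $m=n/2$ and
$s=n/100$. If $\|x^\natural\|_\infty\le\lambda$, then $w\le\sqrt{0.39\,n}$, and
with high probability for large $n$, $K$ is bounded independently of the
dimension.

\section{Conclusion}\label{sec:5}
For $\lambda\ge\mu$, the worst-case iteration complexity of the residual-based
surrogate hyperplane sparse Kaczmarz method has been determined up to an absolute
constant. The ratio $\lambda/\mu$ causes an additive delay, and the factor
$\ln(s+1)$ in this delay is necessary. The rate has also been bounded through the
descent cone at the solution, which replaces an exponential condition number by
$O(1+n/m)$ for Gaussian matrices above the recovery threshold. For the exceptional
instances with $\phi=0$, the additive bound holds with $K=\tilde K$. Whether the
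factor $\gamma^{-4}$ near the threshold is optimal is left open.

\begin{thebibliography}{99}

\bibitem{LWSM} D.~A. Lorenz, S.~Wenger, F.~Sch\"opfer, and M.~Magnor.
A sparse Kaczmarz solver and a linearized Bregman method for online compressed
sensing. In {\em IEEE International Conference on Image Processing}, pages
1347--1351, 2014.

\bibitem{LSW} D.~A. Lorenz, F.~Sch\"opfer, and S.~Wenger.
The linearized Bregman method via split feasibility problems: analysis and
generalizations. {\em SIAM Journal on Imaging Sciences}, 7(2):1237--1262, 2014.

\bibitem{LY} M.-J. Lai and W.~Yin.
Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent
algorithm. {\em SIAM Journal on Imaging Sciences}, 6(2):1059--1091, 2013.

\bibitem{SL} F.~Sch\"opfer and D.~A. Lorenz.
Linear convergence of the randomized sparse Kaczmarz method.
{\em Mathematical Programming}, 173:509--536, 2019.

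\bibitem{LW} D.~A. Lorenz and M.~Winkler.
Minimal error momentum Bregman-Kaczmarz. arXiv:2307.15435, 2023.

\bibitem{ZY} H.~Zhang and W.~Yin.
Gradient methods for convex minimization: better rates under weaker conditions.
arXiv:1303.4645, 2013.

\bibitem{TNL} L.~Tondji, I.~Necoara, and D.~A. Lorenz.
Acceleration and restart for the randomized Bregman-Kaczmarz method.
arXiv:2310.17338, 2023.

\bibitem{LDY} V.~Leplat, Z.~Dong, and J.-F. Yin.
A unified framework for randomized row-action methods for structured data fitting
and constraint geometry. arXiv:2610.14764, 2026.

\bibitem{ZZWZ} L.~Zhang, J.~Zeng, H.~Wang, and H.~Zhang.
Adaptive momentum via minimal dual function for accelerating randomized sparse
Kaczmarz. arXiv:2603.29276, 2026.

\bibitem{WYZ} Z.~Wang, J.-F. Yin, and J.-C. Zhao.
The sparse Kaczmarz method with surrogate hyperplane for the regularized basis
pursuit problem. arXiv:2406.15082, 2024.

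\bibitem{RS} L.~Rademacher and C.~Shu.
The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices
and polytopes. arXiv:2009.12685, 2020.

\bibitem{ORXYY} S.~Osher, F.~Ruan, J.~Xiong, Y.~Yao, and W.~Yin.
Sparse recovery via differential inclusions. {\em Applied and Computational
Harmonic Analysis}, 41(2):436--469, 2016. arXiv:1406.7728.

\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky.
The convex geometry of linear inverse problems.
{\em Foundations of Computational Mathematics}, 12(6):805--849, 2012.

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp.
Living on the edge: phase transitions in convex programs with random data.
{\em Information and Inference}, 3(3):224--294, 2014.

\bibitem{ORS} S.~Oymak, B.~Recht, and M.~Soltanolkotabi.
Sharp time--data tradeoffs for linear inverse problems.
{\em IEEE Transactions on Information Theory}, 64(6):4129--4158, 2018.

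\bibitem{RBA} V.~Roulet, N.~Boumal, and A.~d'Aspremont.
Computational complexity versus statistical performance on sparse recovery
problems. {\em Information and Inference}, 9(1):1--32, 2020.

\bibitem{BT} A.~Ben-Tal and M.~Teboulle.
A geometric property of the least squares solution of linear equations.
{\em Linear Algebra and its Applications}, 139:165--170, 1990.

\bibitem{Nes} Y.~Nesterov.
{\em Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{Tr} J.~A. Tropp.
Convex recovery of a structured signal from independent random linear
measurements. In {\em Sampling Theory, a Renaissance}, pages 67--101.
Birkh\"auser, 2015.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces. In {\em Handbook of the
Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland, 2001.

\end{thebibliography}
\end{document}
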